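# A sharp second order lower bound for estimating a multivariate distribution function under association

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an arbitrary estimator can improve on the empirical estimator of $F_p(x)$, the $p$-dimensional marginal distribution function of a stationary associated sequence. We assume a summability condition on the covariances, and that the conditional log-densities are $L$-Lipschitz near the coordinates of $x$. We work in small neighbourhoods of totally positive Markov chains whose densities are flat there.

An estimator with bias at most $\beta_n$, where $n^{-2}\ll\beta_n\ll1$, can lower the variance throughout such a neighbourhood by at most $(1+o(1))\,n^{-1}\sqrt{2\kappa_3\beta_n/(3L)}$, and the constant is sharp. Here $\kappa_3$ is a third moment of the number of overlapping windows decided by one observation. The largest gain in mean square error has order $n^{-4/3}$.

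If the coordinates of $x$ are distinct, the uniform kernel on a cube attains the variance bound. If two coincide, no kernel distribution function does, but an estimator with data dependent bandwidths still attains it. On the diagonal, the worst case efficiency of the best kernel is exactly $2\sqrt p/(p+1)$.

**Keywords:** Association, Kernel estimator, Second order efficiency, Lower bound, Overlapping windows.

## 1 Introduction and assumptions

Smoothing an empirical distribution function trades a small bias for a small reduction of the variance. We study the best possible trade for a stationary sequence $\{X_i\}_{i\in\mathbb Z}$ that is associated, that is, bounded nondecreasing functions of finitely many $X_i$ are nonnegatively correlated.

Put $N=n-p$, $X_{i,p}=(X_{i+1},\dots,X_{i+p})$ and $I_i=1\{X_{i,p}\le x\}$. The empirical and kernel estimators of $F_p(x)$ are
$$F_n=\frac1N\sum_{i=1}^NI_i,\qquad \hat F_n=\frac1N\sum_{i=1}^NU\Big(\frac{x-X_{i,p}}h\Big),\tag{1}$$
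where $U$ is a $p$-variate distribution function. The note [Azevedo and Oliveira], building on [Cai and Roussas, 1998] and [Jin and Shao, 1999], expands the bias and variance of $\hat F_n$. Its Theorem 35 leads to a bandwidth of order $n^{-1/3}$, and so to a gain of order $n^{-4/3}$ in mean square error (MSE). Related multivariate expansions are in [Liu and Yang, 2008] and [Duong, 2016]. These results leave open whether another estimator gains more.

For independent univariate samples, the uniform kernel is the best nonnegative kernel [Jones, 1990], and the second order minimax integrated risk was found in [Golubev and Levit, 1996]. An analogue for the invariant density of a diffusion is in [Dalalyan and Kutoyants, 2004]. For Markov chains, empirical estimators are efficient to first order [Greenwood and Wefelmeyer, 1995]. We know of no earlier second order lower bound under association, or for overlapping windows.

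Our use of a one-parameter family to obtain an exact bias–variance trade follows [Low, 1995], who treats Gaussian models. Two further problems arise here. The family must remain associated, and one observation may decide several windows at once. We fix $x\in\mathbb R^p$ and call the distinct values among $x_1,\dots,x_p$ the *levels*.

**Definition 1.1** For a level $a$, let
$$B_{j,a}=\{k:\ x_k=a\ \text{ and }\ X_{j-k+l}\le x_l\text{ for all }l\ne k\},\qquad D_{j,a}=|B_{j,a}|.$$
Thus $D_{j,a}$ counts the indicators $I_i$ that change when $X_j$ crosses $a$. It depends only on the $X_i$ with $0<|i-j|<p$.

**Definition 1.2** Let $K$ be the uniform distribution function on $[-1,1]$ and $g_\eta(u)=K(-u/\eta)-1\{u\le0\}$. The *pivotal estimator* of $F_p(x)$ is
$$\tilde F_n=F_n+\frac1N\sum_{j=p+1}^{n-p+1}\sum_aD_{j,a}\,g_{hD_{j,a}}(X_j-a),\tag{2}$$
where terms with $D_{j,a}=0$ vanish. The *cube estimator* $\hat F_n^{\square}$ is $\hat F_n$ with $U(y)=\prod_kK(y_k)$.

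In (2), the bandwidth of each observation is proportional to the number of windows it decides.

Fix $\delta>0$ so that the intervals $(a-\delta,a+\delta)$ around the levels are disjoint, and let $\Omega$ be their union.

**Definition 1.3** The *roughness* $L(P)$ of a stationary law $P$ is the least $L$ with the following property. Given any finitely many other $X_i$, the conditional law of $X_0$ has, on each of these intervals, a density satisfying $f(u)\le e^{L|u-v|}f(v)$.

**Assumptions.** The class $\mathcal P(L,M)$ consists of the laws such that:

* (S1) the sequence is strictly stationary, square integrable and associated;
* (S2) $\sum_{j\ge1}j\,\mathrm{Cov}^{1/3}(X_0,X_j)\le M$;
* (S3) $L(P)\le L$.

Condition (S2) is a uniform version of (A7) in [Azevedo and Oliveira], and (S3) replaces their smoothness conditions. Remark 3.4 compares the two sets of assumptions for the sequences used in the lower bounds.

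Below, $B$ ranges over the nonempty subsets of $\{1,\dots,p\}$ on which $x_k$ has a common value $a$. Define

* $\nu(B)$, the density at $u=a$ of the measure $P(X_0\in du,\ B_{0,a}=B)$;
* $\kappa_s=\kappa_s(P)=\sum_B|B|^s\nu(B)$, for $s=1,2,3$.

If the coordinates of $x$ are distinct, then $\kappa_1=\kappa_2=\kappa_3=\sum_k\partial_kF_p(x)$.

**Definition 1.4** Let $\lambda$ be a probability measure with a smooth, compactly supported density that is a positive constant on each interval of $\Omega$. Let $V(y_0,\dots,y_m)$ be smooth, with $\partial_k\partial_lV\ge0$ for $k\ne l$, and $\partial_kV=0$ whenever $y_k\in\Omega$. The stationary Markov chain with formal density $\exp\sum_iV(y_i,\dots,y_{i+m})$ with respect to $\lambda^{\otimes\mathbb Z}$ (see Lemma 3.1) is a *reference law*.

Reference laws are associated and have roughness zero. The case $V=0$ gives independent variables.

Fix a reference law $P_0$, a number $L>0$, and a number $M$ larger than the sum in (S2) for $P_0$. Let $\mathcal N_\varepsilon$ be the set of $P\in\mathcal P(L,M)$ whose $(2p-1)$-dimensional marginal is within $\varepsilon$ of that of $P_0$ in total variation. The densities defining $\nu$ are uniformly Lipschitz by (S3), so
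$$\sup_{P\in\mathcal N_\varepsilon}|\kappa_s(P)-\kappa_s(P_0)|\to0\qquad(\varepsilon\to0).\tag{3}$$

Section 2 treats the two estimators of Definition 1.2. Sections 3 and 4 prove the lower bounds, and Section 5 compares all kernels with them. One constant is left undetermined: the minimax gain in MSE over a fixed class is found only up to a factor $\pi^{2/3}$.

## 2 Bias and variance of the estimators

In this section $P\in\mathcal P(L,M)$, and constants depend only on $p,\delta,L,M$. We first bound the covariances that enter the variance. An *orthant indicator* is a product of at most $2p$ factors $1\{X_i\le y_i\}$, with distinct indices $i$ and each $y_i$ within $\delta/2$ of a level.

**Lemma 2.1** (i) Let $y$ be within $\delta/2$ of a level, let $\eta\le\delta/2$, and let $Z$ be a bounded function of finitely many $X_i$ with $i\ne j$. Then
$$\mathbb E|Zg_\eta(X_j-y)|\le C\eta\,\mathbb E|Z|,\qquad|\mathbb E\,Zg_\eta(X_j-y)|\le C\eta^2\,\mathbb E|Z|.$$
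(ii) Orthant indicators on disjoint index sets $\mathcal J,\mathcal J'$ have covariance at most $CR^{1/2}$ in absolute value, where $R=\sum_{i\in\mathcal J,\,j\in\mathcal J'}\mathrm{Cov}(X_i,X_j)$.

**Proof:** By (S3), the conditional densities are bounded by $e^{2L\delta}/(2\delta)$ and uniformly Lipschitz on each interval of $\Omega$. The function $g_\eta$ is odd almost everywhere and vanishes outside $[-\eta,\eta]$. This gives (i).

For (ii), replace the indicators one at a time by $K((y_i-X_i)/\eta)$. By (i), the covariance changes by $O(\eta^2)$. For associated variables, Newman's inequality states that
$$|\mathrm{Cov}(G,G')|\le\sum_{i,j}\mathrm{Lip}_i(G)\,\mathrm{Lip}_j(G')\,\mathrm{Cov}(X_i,X_j),$$
where $\mathrm{Lip}_i$ is the Lipschitz constant in the $i$th variable [Bulinski and Shashkin, 2007]. So the new covariance is at most $R/\eta^2$. Take $\eta=R^{1/4}$. If this exceeds $\delta/2$, the claim is trivial. ∎

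**Theorem 2.2** As $n\to\infty$ and $h\to0$, uniformly on $\mathcal P(L,M)$,
$$|\mathbb E\tilde F_n-F_p(x)|\le\frac{L(P)\kappa_3h^2}6+O(h^3),\qquad \mathrm{Var}F_n-\mathrm{Var}\tilde F_n=\frac{\kappa_3h}{3n}+o\Big(\frac hn\Big),$$
$$|\mathbb E\hat F_n^\square-F_p(x)|\le\frac{L(P)\kappa_1h^2}6+O(h^3),\qquad \mathrm{Var}F_n-\mathrm{Var}\hat F^\square_n=\frac{\kappa_2h}{3n}+o\Big(\frac hn\Big).$$

**Proof:** Put $w(d)=d$ for $\tilde F_n$ and $w(d)=1$ for $\hat F_n^\square$. Let
$$Y_{j,a}=D_{j,a}\,g_{hw(D_{j,a})}(X_j-a),\qquad Y_j=\sum_aY_{j,a}.$$
Then $N(\tilde F_n-F_n)=\sum_jY_j$.

For the cube estimator, write each factor as an indicator plus $g_h$, and expand. The terms with one factor $g_h$ add up to $\sum_jY_j$, apart from a bounded number of terms at the ends of the sample. Let $Q_i$ collect the terms of window $i$ with at least two such factors. Lemma 2.1(i) gives $\mathbb E|Q_i|=O(h^2)$ and $\mathbb EQ_i=O(h^3)$.

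The density $f_B$ of $P(X_0\in du,B_{0,a}=B)$ satisfies $|f_B(a+u)-f_B(a-u)|\le2\nu(B)\sinh(L(P)u)$ for $0<u<\delta$. Since $\int_0^\eta2ug_\eta(u)\,du=\eta^2/6$,
$$|\mathbb EY_0|\le\frac{L(P)h^2}6\sum_B|B|\,w(|B|)^2\nu(B)+O(h^3).$$
This proves both bias bounds.

For the variances, put $\kappa=\sum_B|B|^2w(|B|)\nu(B)$. The indicators $I_i$ that compare $X_j$ with $a$ add up to $D_{j,a}1\{X_j\le a\}$. Since $\int_{-\infty}^0g_\eta=-\eta/4$ and $\int g_\eta^2=\eta/6$,
$$2\sum_a\mathrm{Cov}\big(D_{j,a}1\{X_j\le a\},Y_{j,a}\big)+\mathrm{Var}\,Y_j=-\frac{\kappa h}2+\frac{\kappa h}6+O(h^2).$$

Every other covariance that involves a $Y_{j,a}$ or a $Q_i$ is $O(h^2)$, by Lemma 2.1(i). Indeed, any other $I_i$ is constant in $X_j$ on $(a-\delta,a+\delta)$, and $\mathbb E|Y_iY_j|=O(h^2)$ for $i\ne j$.

All these variables are signed mixtures of orthant indicators, with bounded total mass. At lag $\ell>4p$ their covariances are therefore also $O(R_\ell^{1/2})$, where $R_\ell=\sum_{|i-\ell|\le2p}\mathrm{Cov}(X_0,X_i)$. Now $\min(h^2,R_\ell^{1/2})\le h^{6/5}R_\ell^{1/5}$, and Hölder's inequality gives
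$$\sum_{j\ge1}\mathrm{Cov}^{1/5}(X_0,X_j)\le M^{3/5}\Big(\sum_{j\ge1}j^{-3/2}\Big)^{2/5}.$$
So these covariances total $O(nh^{6/5})$. By the same bounds, the end terms contribute $O(h)$. Divide by $N^2$. ∎

## 3 A least favourable family of associated sequences

We now construct a family whose score is close to the centred sum $\sum I_i$. The direct choice, an exponential tilt by smoothed indicators, can destroy total positivity for one sign of the parameter. We therefore attach noisy binary labels to the observations and tilt the law of the labels.

We use the following facts [Karlin and Rinott, 1980]. A positive density with respect to a product measure is totally positive (MTP$_2$) if its logarithm is supermodular in each pair of variables. Such a law is associated. Under it, the conditional expectation of a nondecreasing function, given some coordinates, is nondecreasing in them.

We also need standard properties of one-dimensional Gibbs measures (see [Georgii, 1988]). A function is *local* if it depends on finitely many coordinates.

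**Lemma 3.1** Let $(E,\mu)$ be a standard probability space and let $W$ be bounded and measurable on $E^{m+1}$. The finite volume laws with density proportional to $\exp\sum_{i=-k}^{k-m}W(z_i,\dots,z_{i+m})$ converge locally in total variation to a stationary Markov chain $P_W$. It is the only law with the corresponding conditional distributions. With constants depending only on $m$ and a bound for $|W|$:

(i) the conditional density of any $s$ coordinates given the others lies between $e^{-Cs}$ and $e^{Cs}$;

(ii) $|\mathrm{Cov}(G,G')|\le Ce^{-cj}\,\mathbb E|G|\,\mathbb E|G'|$ if $G$ depends on coordinates $\le i$ and $G'$ on coordinates $\ge i+j$, with $j\ge1$.

Both bounds also hold in finite volume. Moreover,

(iii) if $H$ is bounded on $E^{m+1}$, with translates $H_i$, and $G$ is local and integrable, then
$$\frac d{dt}\mathbb E_{W+tH}\,G=\sum_{i\in\mathbb Z}\mathrm{Cov}_{W+tH}(G,H_i).$$

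**Proof:** Part (i) follows from the form of the density. In blocks of length $m$, each finite volume law is a Markov chain whose forward and backward transition densities are bounded above and below. Doeblin's argument gives (ii), and shows that boundary conditions are forgotten exponentially fast. This yields convergence and uniqueness. Part (iii) is a differentiation in finite volume, and passes to the limit by (ii). ∎

For $G$ depending on a fixed set of coordinates, the sum in (iii) is $O(\|H\|_\infty\mathbb E|G|)$, and also $O(\|G\|_\infty\mathbb E|H|)$. Hence adding $H$ to $W$ changes each finite dimensional density by a factor $e^{O(\|H\|_\infty)}$. Also, the finite dimensional laws are continuous under bounded almost everywhere convergence of $W$. For bounded $X_i$, the sum in (S2) is then continuous as well, by (ii).

### The construction

Enlarge $m$ so that $m+1\ge2p$. Take a smooth nondecreasing $\psi$ that vanishes up to $\sup\Omega$ and is positive afterwards. For a small $\vartheta>0$, replace $V$ by
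$$V+\vartheta\sum_{0\le i<j\le m}\psi(y_i)\psi(y_j).$$
This gives a reference law $P_0'$, which tends to $P_0$ as $\vartheta\to0$. Write $\kappa'=\kappa_3(P_0')$.

Let $K_*$ be a smooth distribution function whose density is supported in $[-2,2]$ and is at most $1/2$. Put
$$J=\int\big(K_*(u)-1\{u\ge0\}\big)^2du.$$
By mollifying $K$, we can take $J$ arbitrarily close to $1/6$. In this section $\vartheta$ and $K_*$ are fixed, $\rho>0$ is small, and no constant depends on $\rho$.

For $1\le d\le p$ put $k_{a,d}(u)=K_*((a-u)/(d\rho))$. Choose a smooth cutoff $\chi$ with these properties:

* $\chi=0$ within $2p\rho$ of a level;
* $\chi=1$ at distance at least $(2p+8p^2)\rho$ from all levels;
* $\chi$ is monotone on each remaining interval, and $|\chi'|\le1/(4p^2\rho)$.

Define
$$\varphi_j=\prod_{l=1}^pk_{x_l,p}(X_{j+l})+\prod_{0<|i-j|<p}\chi(X_i)\ \sum_a\sum_{d=1}^pd\,1\{D_{j,a}=d\}\,(k_{a,d}-k_{a,p})(X_j).\tag{4}$$

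Where the product of cutoffs is nonzero, each indicator $1\{X_i\le a'\}$ entering $D_{j,a}$ equals $k_{a',p}(X_i)$. Consequently $\varphi_j$ is a polynomial, not depending on $\rho$, in variables $q_s(X_i)$ with $1\le s\le r$ and $j-p<i\le j+p$. Each $q_s$ is smooth and nondecreasing, rises from $0$ to $1$ inside one interval of $\Omega$, and has $q_s'=O(1/\rho)$. By repeating functions in the list, we may take the polynomial to be multilinear.

Given $X$, draw independent labels $\Lambda_{i,s}\in\{0,1\}$ with
$$\mathbb P(\Lambda_{i,s}=1\mid X)=\frac{1+2q_s(X_i)}4.$$
Let $H_j$ be the same polynomial, evaluated at the variables $\zeta_{i,s}=2\Lambda_{i,s}-\frac12$. Then $\mathbb E(H_j\mid X)=\varphi_j$.

Apply Lemma 3.1 to the pairs $(X_i,\Lambda_i)$. The base measure is $\lambda$ with these labels attached, and the potential is $V+tH$, with $V$ and $H$ placed on the same $m+1$ sites. Call the resulting law of $X$ $P_{t,\rho}$, and write $\mathbb E_t$ for expectations. Note that $P_{0,\rho}=P_0'$.

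**Lemma 3.2** There is $t_0>0$, independent of $\rho$, such that $P_{t,\rho}$ is associated for $|t|\le t_0$.

**Proof:** Association passes to limits, so we work in finite volume. The law of $X$ given $\Lambda$ does not depend on $t$. It is MTP$_2$, because conditioning only adds one-variable factors. Raising a label multiplies its density by a nondecreasing function. Hence $\mathbb E(G\mid\Lambda)$ is nondecreasing in $\Lambda$ for every bounded nondecreasing $G(X)$. In view of
$$\mathrm{Cov}(G,G')=\mathbb E\,\mathrm{Cov}(G,G'\mid\Lambda)+\mathrm{Cov}\big(\mathbb E(G\mid\Lambda),\mathbb E(G'\mid\Lambda)\big),$$
it suffices to show that $\Lambda$ is MTP$_2$.

First let $t=0$. Fix two distinct labels $\Lambda_{i,s},\Lambda_{j,s'}$ and condition on all other labels. Then $X$ has an MTP$_2$ law $\mu^*$, and the conditional probabilities of the two labels satisfy
$$p_{11}p_{00}-p_{10}p_{01}=\tfrac14\,\mathrm{Cov}_{\mu^*}\big(q_s(X_i),q_{s'}(X_j)\big)\ge0.$$

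We claim that this covariance is at least a constant $c>0$ when $|i-j|\le m$. By total positivity, it is at least the mean of the conditional covariance given the remaining coordinates of $X$.

Suppose $i\ne j$. The conditional density $f$ of $(X_i,X_j)$ with respect to $\lambda^{\otimes2}$ is bounded above and below, because label probabilities lie in $[1/4,3/4]$. The conditional covariance equals
$$\int_{u<u',\,v<v'}[q_s(u')-q_s(u)]\,[q_{s'}(v')-q_{s'}(v)]\,[f(u,v)f(u',v')-f(u,v')f(u',v)]\,d\lambda^{\otimes4}.$$
The integrand is nonnegative. When $u,v<\inf\Omega$ and $u',v'>\sup\Omega$, it is at least $(\inf f)^2(e^{\vartheta\psi(u')\psi(v')}-1)$. This region has positive measure, which proves the claim. If $i=j$, use the same restriction in
$$\int_{u<u'}[q_s(u')-q_s(u)]\,[q_{s'}(u')-q_{s'}(u)]\,f(u)f(u')\,d\lambda^{\otimes2}.$$

Thus $\log\big(p_{11}p_{00}/(p_{10}p_{01})\big)$ is always nonnegative, and is at least $\log(1+c)$ when $|i-j|\le m$. The tilt changes it by $O(|t|)$ when $|i-j|\le m$, and leaves it unchanged otherwise. So it stays nonnegative for small $|t|$. ∎

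**Lemma 3.3** For $|t|\le t_0$, we have $L(P_{t,\rho})\le|t|(1+C|t|)/(2\rho)$.

**Proof:** Let $\partial$ denote differentiation in $X_0$. We first show that
$$\Big|\partial\sum_j\varphi_j\Big|\le\frac1{2\rho}.\tag{5}$$
If $X_0$ is farther than $2p\rho$ from every level, only $\chi'(X_0)$ contributes. The left side is then at most $2(p-1)p/(4p^2\rho)$.

If $|X_0-a|\le2p\rho$, then $\chi(X_0)=\chi'(X_0)=0$. The first terms in (4) contribute $D^*k_{a,p}'(X_0)$, for some $D^*\in[0,p]$. Put $\theta=\prod_{0<|i|<p}\chi(X_i)$ and $D=D_{0,a}$. When $\theta>0$ we have $D^*=D$. So the derivative is
$$(1-\theta)D^*k_{a,p}'(X_0)+\theta Dk_{a,D}'(X_0),$$
where the last term is zero if $D=0$. As $|k_{a,d}'|\le1/(2d\rho)$, this proves (5).

In a large finite volume, the tilt multiplies the density of $X$ by a constant times $\Psi=\mathbb E_0(e^{t\sum H_j}\mid X)$. Let $\Delta_s$ be the change in $\sum H_j$ when $\Lambda_{0,s}$ goes from $0$ to $1$. It is a bounded function of boundedly many labels. Differentiating the label probabilities gives
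$$\partial\log\Psi=\sum_s\frac{q_s'(X_0)}2\,\big[t\,\mathbb E_t(\Delta_s\mid X)+O(t^2)\big].$$
Given $X$, the tilt changes the law of boundedly many labels by a factor $e^{O(|t|)}$. We may therefore replace $\mathbb E_t$ by $\mathbb E_0$ here, and obtain
$$\partial\log\Psi=t\,\partial\sum_j\varphi_j+O(t^2/\rho).$$
The untilted density is constant in $X_0$ on each interval of $\Omega$. The inequality of Definition 1.3 follows, and it is preserved by marginalization and by passage to the limit. ∎

**Remark 3.4** For fixed $\rho$, each derivative of the finite volume density of $X$, taken with respect to the product of the $\lambda$'s, is bounded by a constant times that density, uniformly in the volume. For first derivatives the constant is also uniform in $\rho$ when $t=O(\rho)$, by the last proof. So $P_{t,\rho}$ has smooth, compactly supported marginal densities with uniformly bounded first derivatives. It therefore satisfies (A1)–(A3), (A7), and (A4) for $j\ge p$, in [Azevedo and Oliveira], with uniform constants. Its covariances decay exponentially. For overlapping windows, see Remark 5.2.

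**Lemma 3.5** Suppose $\rho\to0$ and $n\rho\to\infty$. Let $T=T(X_1,\dots,X_n)$ have finite variance, and let $b(t)$ be its bias for $F_p(x)$ under $P_{t,\rho}$. Then, uniformly in $T$ and in $t=O(\rho)$,
$$\mathrm{Var}_tF_n-\mathrm{Var}_tT\le-\frac{2b'(t)}N+(1+o(1))\frac{J\kappa'\rho}n.\tag{6}$$

**Proof:** Put $G=T-F_n$. Then $b(t)=\mathbb E_tG$, so $b'(t)=\sum_j\mathrm{Cov}_t(G,H_j)$.

By multilinearity, $H_j-\varphi_j$ is a sum of boundedly many terms $(\zeta_{i,s}-q_s(X_i))Z$, where $Z$ is bounded, local and free of $\Lambda_{i,s}$. Given $X$ and all other labels, the conditional mean of $\zeta_{i,s}-q_s(X_i)$ is a local function of size $O(|t|)$. Hence
$$\mathrm{Cov}_t(G,H_j)=\mathrm{Cov}_t(G,\varphi_j+Z_j),$$
where $Z_j=O(|t|)$ depends on sites within a bounded distance of $j$. By Lemma 3.1(ii), the indices $j\notin[1,N]$ contribute $O(\mathrm{sd}_tG)$ in total, and $\mathrm{Var}_t\sum_{j=1}^NZ_j=O(n\rho^2)$.

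Next put
$$Y_j^*=\sum_aD_{j,a}\big[k_{a,D_{j,a}}(X_j)-1\{X_j\le a\}\big].$$
Expanding the first product in (4), as in Theorem 2.2, gives
$$\sum_{j=1}^N(\varphi_j-I_j)=\sum_{j=1}^N(Y_j^*+Q_j^*)+O(1).$$
Here $Q_j^*$ is bounded and local, and vanishes unless two observations with indices near $j$ lie within $O(\rho)$ of levels. Lemma 3.1 gives
$$\mathrm{Var}_t\sum Q_j^*=O(n\rho^2),\qquad\mathrm{Var}_t\sum Y_j^*=N\,\mathbb E_t(Y_0^*)^2+O(n\rho^2).$$
Moreover $\mathbb E_t(Y_0^*)^2=e^{O(|t|)}\,\mathbb E_0(Y_0^*)^2=e^{O(|t|)}J\kappa'\rho$.

Since $n\rho^2+1=o(n\rho)$, we conclude that
$$|b'(t)-N\,\mathrm{Cov}_t(G,F_n)|\le v_n^{1/2}\,\mathrm{sd}_tG,\qquad v_n=(1+o(1))\,nJ\kappa'\rho.$$
Therefore
$$\mathrm{Var}_tT-\mathrm{Var}_tF_n\ \ge\ \mathrm{Var}_tG+\frac{2b'(t)}N-\frac{2v_n^{1/2}\,\mathrm{sd}_tG}N\ \ge\ \frac{2b'(t)}N-\frac{v_n}{N^2}.\qquad∎$$

## 4 The behavior of the variance and of the mean square error

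We now apply (6) to arbitrary estimators, which may depend on $P_0$, $L$, $M$ and $\varepsilon$. From here on, $\kappa_s$ without an argument means $\kappa_s(P_0)$.

**Theorem 4.1** Let $P_0$ be a reference law, and let $\beta_n\to0$ with $n^2\beta_n\to\infty$. Put
$$\mathcal G_n(\varepsilon)=\sup_T\ \inf_{P\in\mathcal N_\varepsilon}\{\mathrm{Var}_PF_n-\mathrm{Var}_PT\},$$
where $T$ ranges over all estimators with $|\mathbb E_PT-F_p(x)|\le\beta_n$ on $\mathcal N_\varepsilon$. Then, for every $\varepsilon>0$,
$$\limsup_{n\to\infty}\frac{n\,\mathcal G_n(\varepsilon)}{\sqrt{\beta_n}}\ \le\ \sqrt{\frac{2\kappa_3}{3L}}\ =\ \lim_{\varepsilon'\to0}\ \liminf_{n\to\infty}\frac{n\,\mathcal G_n(\varepsilon')}{\sqrt{\beta_n}}.\tag{7}$$
The limit on the right is attained by the pivotal estimator.

**Proof:** Take $\rho=\sqrt{6\beta_n/(\kappa'L)}$ and $\tau=2L\rho(1-\sqrt\rho)$. For small $\vartheta$ and large $n$, Lemmas 3.1–3.3 show that $P_{t,\rho}\in\mathcal N_\varepsilon$ whenever $|t|\le\tau$.

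Since $|b(\pm\tau)|\le\beta_n$, some $t\in(-\tau,\tau)$ has $b'(t)\ge-\beta_n/\tau$. At this $t$, inequality (6) bounds the variance reduction by
$$\frac{1+o(1)}n\Big(\frac{\beta_n}{L\rho}+J\kappa'\rho\Big)=\frac{1+o(1)}n\Big(\frac16+J\Big)\sqrt{\frac{6\kappa'\beta_n}L}.$$
Letting $J\to1/6$ and $\vartheta\to0$ proves the inequality.

For the equality, use $\tilde F_n$ with $h=\sqrt{6\beta_n/(\bar\kappa L)}$, where $\bar\kappa=\varepsilon'+\sup_{P\in\mathcal N_{\varepsilon'}}\kappa_3(P)$. Then apply Theorem 2.2 and (3). ∎

For the MSE we average (6) over $t$, as in the van Trees inequality [Gill and Levit, 1995]. The squared cosine prior below is the one used for a bounded normal mean [Bickel, 1981].

**Theorem 4.2** (i) Let $P_0$ be a reference law, $\Gamma=\frac14(3\kappa_3^2/L^2)^{1/3}$, and
$$\mathcal M_n(\varepsilon)=n^{4/3}\sup_T\inf_{P\in\mathcal N_\varepsilon}\{\mathrm{MSE}_PF_n-\mathrm{MSE}_PT\},$$
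with no restriction on $T$. Then, for every $\varepsilon>0$,
$$\Gamma\le\lim_{\varepsilon'\to0}\liminf_n\mathcal M_n(\varepsilon'),\qquad\limsup_n\mathcal M_n(\varepsilon)\le\pi^{2/3}\,\Gamma.$$

(ii) Let $h=cn^{-1/3}$ with $c>0$. For $T=\tilde F_n$ and $\gamma=1/3$,
$$\mathrm{MSE}_PT\le\mathrm{MSE}_PF_n-\gamma\,\frac{\kappa_3(P)h}n+\Big(\frac{L(P)\kappa_3(P)h^2}6\Big)^2+o(n^{-4/3})\tag{8}$$
uniformly on every class $\mathcal P(L,M)$. No sequence of estimators has this property with $\gamma>1/3$.

**Proof:** Theorem 2.2 gives (8). Taking $h^3=3/(\kappa_3L^2n)$ in (8), and using (3), gives the first inequality in (i).

Let $\omega$ be a $C^1$ probability density supported where $t=O(\rho)$, with Fisher information $\mathcal I(\omega)=\int\omega'^2/\omega$. Integrating by parts and completing the square,
$$\int\Big(b^2+\frac{2b'}N\Big)\omega\ \ge\ -\frac{\mathcal I(\omega)}{N^2}.$$
So (6) yields
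$$\int(\mathrm{MSE}_tF_n-\mathrm{MSE}_tT)\,\omega(t)\,dt\le(1+o(1))\Big(\frac{J\kappa'\rho}n+\frac{\mathcal I(\omega)}{n^2}\Big).\tag{9}$$

To finish (i), take $\rho^3=3\pi^2/(\kappa'L^2n)$, take $\tau$ as before, and let $\omega(t)=\tau^{-1}\cos^2(\pi t/(2\tau))$ on $[-\tau,\tau]$. Then $\mathcal I(\omega)=\pi^2/\tau^2$, and the right side of (9) is $(J+\frac1{12}+o(1))\kappa'\rho/n$. Let $J\to1/6$ and $\vartheta\to0$.

To finish (ii), take $\rho=h$ and $t=2hS$. Here $S$ has a fixed, compactly supported $C^1$ density, with $\mathbb ES^2=3/(\kappa'c^3)$ and Fisher information at most $(1+\eta)/\mathbb ES^2$. Such densities exist for every $\eta>0$, by smooth truncation of a normal density.

By Lemma 3.3, $L(P_{t,h})\le(1+o(1))|S|$. So all these laws lie in one class, and $\kappa_3(P_{t,h})\to\kappa'$ uniformly. Averaging (8) and comparing with (9), in units of $\kappa'h/n$, gives
$$\gamma-\frac1{12}\le J+\frac{1+\eta}{12}.$$
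Letting $\eta\to0$ and $J\to1/6$ gives $\gamma\le1/3$. ∎

## 5 Efficiency of the kernel estimator

Call the *efficiency* of an estimator the fraction of the constant in (7) that it attains. By Theorem 2.2, the cube estimator has efficiency $\kappa_2/\sqrt{\kappa_1\kappa_3}$. Summing $d(d-1)(p-d)\ge0$ against $\nu$, with $d=|B|$, gives $\kappa_3+p\kappa_1\le(p+1)\kappa_2$. Hence
$$\frac{\kappa_2}{\sqrt{\kappa_1\kappa_3}}\ge\frac{2\sqrt p}{p+1}.\tag{10}$$

We now bound the efficiency of every kernel, including those that are not products. For $\sigma\in[0,\infty)^p\setminus\{0\}$, put $\sigma_B^2=|B|^{-1}\sum_{k\in B}\sigma_k^2$, and define
$$e(P_0)=\max_\sigma\ \frac{\sum_B\nu(B)|B|^2\sigma_B}{\big(\kappa_3\sum_B\nu(B)|B|\sigma_B^2\big)^{1/2}}.$$

**Theorem 5.1** Let $P_0$ be a reference law. Let $U$ be a fixed nondegenerate distribution function with mean zero and finite second moments, and let $h=h_n\to0$. If the absolute bias of $\hat F_n$ is at most $\beta_n$ on $\mathcal N_\varepsilon$, then
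$$\mathrm{Var}_{P_0}F_n-\mathrm{Var}_{P_0}\hat F_n\le\frac{e(P_0)+o(1)}n\sqrt{\frac{2\kappa_3\beta_n}{3L}}.$$
If two coordinates of $x$ coincide, then $e(P_0)<1$.

**Proof:** Let $\xi,\xi'$ be independent with law $U$, and put $\sigma_k^2=\mathrm{Var}\,\xi_k$. Let $c_j(y,z)=\mathrm{Cov}_{P_0}(1\{X_{0,p}\le y\},1\{X_{j,p}\le z\})$. Then
$$N\,\mathrm{Var}_{P_0}\hat F_n=\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)\,\mathbb E\,c_j(x-h\xi,\,x-h\xi').$$
By Lemma 3.1, $c_j$ has Lipschitz constant $O(e^{-c|j|})$. We may therefore expand to first order in $h$ term by term, by dominated convergence. Terms linear in $\xi,\xi'$ have mean zero.

The only other terms come from an observation that occupies positions $k$ and $l$ of the two windows, with $x_k=x_l=a$. Its upper limit is $a-h\max(\xi_k,\xi_l')$, and the corresponding partial derivative is $\sum_{B\ni k,l}\nu(B)$. Each ordered pair $(k,l)$ occurs at exactly one lag. As $\mathbb E\max(\xi_k,\xi_l')=\frac12\mathbb E|\xi_k-\xi_l'|$,
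$$n\,(\mathrm{Var}_{P_0}F_n-\mathrm{Var}_{P_0}\hat F_n)=\frac h2\sum_B\nu(B)\sum_{k,l\in B}\mathbb E|\xi_k-\xi_l'|+o(h).\tag{11}$$

For independent $Y,Y'$ with a common quantile function $q$,
$$\mathbb E|Y-Y'|=2\int_0^1q(u)(2u-1)\,du\le\frac{2\,\mathrm{sd}\,Y}{\sqrt3}.$$
Apply this to the equal mixture of the laws of $\xi_k$, $k\in B$. It shows that (11) is at most
$$\frac h{\sqrt3}\sum_B\nu(B)|B|^2\sigma_B+o(h).\tag{12}$$

For the bias, take a smooth function $v$ with $|v'|\le L$, with $v'(a)=L$ at every level, and with $\|v\|_\infty$ small. The potentials $V\pm v(y_0)$, where $V$ is that of $P_0$, give MTP$_2$ laws $P^\pm\in\mathcal N_\varepsilon$. Their distribution functions satisfy $\partial_k^2F_p^\pm(x)=\pm L\,\partial_kF_p^\pm(x)$. By Taylor's formula, the two biases are
$$\frac{h^2}2\Big(\pm L\sum_k\sigma_k^2\,\partial_kF_p^\pm(x)+\sum_{k\ne l}\mathbb E(\xi_k\xi_l)\,\partial_k\partial_lF_p^\pm(x)\Big)+o(h^2).$$
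As $\|v\|_\infty\to0$, the first and mixed derivatives tend to those under $P_0$, because the densities converge uniformly. Subtracting the two biases and using $\partial_kF_p(x)=\sum_{B\ni k}\nu(B)$ gives
$$\liminf_n\frac{\beta_n}{h^2}\ge\frac L2\sum_B\nu(B)|B|\sigma_B^2.$$
Together with (12), this proves the bound.

By the Cauchy–Schwarz inequality, $e(P_0)\le1$. Equality requires $\sigma_B=c|B|$, for some $c>0$, whenever $\nu(B)>0$. Every singleton $\{k\}$ has positive weight: put the other observations of that window below all levels, and the remaining neighbours above all levels. The set $B_a=\{k:x_k=a\}$ also has positive weight: put all neighbours below all levels. Equality would thus force $\sigma_k=c$ for every $k$, and also $\sigma_{B_a}=c|B_a|$. This is impossible when $|B_a|\ge2$. ∎

**Remark 5.2** The coefficient $V_2(x)$ in Theorems 33–35 of [Azevedo and Oliveira] consists of the terms $k=l$ of (11). At tied points the terms $k\ne l$ must be added. Their condition (A4) fails there for some $j<p$, because the joint distribution function of two overlapping windows involves the minimum of two of its arguments.

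The last theorem shows that (10) cannot be improved by any choice of kernel.

**Theorem 5.3** Let $p\ge2$ and $x=(a,\dots,a)$. The infimum of $e(P_0)$, over $\delta>0$ and over all reference laws, is $2\sqrt p/(p+1)$.

**Proof:** Taking equal $\sigma_k$ and using (10) gives the lower bound.

Suppose that $\nu$ is proportional to the weights that give $1$ to each singleton, $1/p$ to the full set, and $0$ to every other set. Write $\bar\sigma$ for $\sigma_{\{1,\dots,p\}}$. For these weights the numerator of $e$ is at most $2p\bar\sigma$, and the denominator is $(p+1)\sqrt p\,\bar\sigma$. So $e=2\sqrt p/(p+1)$. Since $e$ is continuous in $\nu$ there, it suffices to approximate these weights.

For $p=2$, independent variables with $P_0(X_0\le a)=1/3$ give them exactly.

For $p\ge3$, take $q>0$ small, and put
$$\eta=(pq^{p-2})^{1/2},\qquad z=\frac{1-\eta}q>1,\qquad w_\ell=q^\ell z^{(\ell-2p+2)_+},\qquad Z=\sum_{\ell\ge0}w_\ell.$$
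Choose $\lambda$ with median $a$. With $s(u)=1\{u\le a\}$, let
$$V=s(y_0)\log(qZ)+s(y_0)\cdots s(y_{2p-2})\log z.$$
Under $P_V$, the times at which $X_i>a$ form a renewal process, and a run of $\ell$ low values between two of them has probability $w_\ell/Z$. Indeed, that renewal process gives weight $1/Z$ to each high value, $q$ to each low value, and $z$ to each stretch of $2p-1$ low values. So it has the conditional distributions prescribed by $V$.

The probability $P_V(X_0\le a,\ B_{0,a}=B)$ is proportional to $\sum_\ell w_\ell\,n_\ell(B)$, where $n_\ell(B)$ counts the sites with pivotal set $B$ in a run of length $\ell$. There are three cases:

* A run with $\ell<p$ contributes nothing.
* A run with $\ell=p$ contributes each singleton once, with weight $q^p$.
* A longer run contributes the full set $(\ell-2p+2)_+$ times, and other sets at most $2p-2$ times.

As $q\to0$,
$$\sum_\ell(\ell-2p+2)_+\,w_\ell=\frac{q^{2p-2}(1-\eta)}{\eta^2}\sim\frac{q^p}p,\qquad\sum_{\ell>p}w_\ell=O\Big(q^{p+1}+\frac{q^{2p-2}}\eta\Big)=o(q^p).$$
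So these probabilities have the required limiting proportions.

Finally, for fixed $q$, replace $s$ by a smooth nonincreasing function that equals $1$ up to $a+\delta$ and $0$ from $a+2\delta$ on. This gives a reference law $P_0$. Its potential is constant in each coordinate on $(-\infty,a+\delta]$, so $\nu(B)$ is proportional to $P_0(X_0\le a,\ B_{0,a}=B)$. As $\delta\to0$, these probabilities tend to those under $P_V$, by the continuity noted after Lemma 3.1. ∎

**Corollary 5.4** Under (S1)–(S3), around any reference law, a kernel estimator (1) with a fixed centred kernel of finite variance can attain the bound (7) if and only if the coordinates of $x$ are distinct. In that case the uniform kernel on the cube attains it. The pivotal estimator attains it at every $x$. On the diagonal, for the same bias bound, its variance reduction exceeds that of the best kernel by a factor of at most $(p+1)/(2\sqrt p)$, and this factor is sharp over the choice of $\delta$ and of the reference law.
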